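# LAPS: Near-Optimal Online Scheduling of Ring-All-Reduce Jobs with a Known Horizon and Soft Server Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring-all-reduce training jobs arrive at a shared cluster over time, and each gains a concave utility from the worker time it receives. The GADGET scheduler of Yu et al. guarantees a $1/(3\Gamma+1)$ fraction of the optimal utility, where $\Gamma$ is the largest ring size, and it may overload both servers and links. We characterize the best competitive ratio when the horizon is known and server capacities must hold in expectation. We make three contributions: i) We identify an absolute constant $\rho^*$ and give, for each fixed $\varepsilon>0$, a polynomial-time randomized scheduler that is $(\rho^*-\varepsilon)$-competitive in expectation. It never overloads a link, and it obeys GADGET's per-slot bound on server overload. When rings are small relative to servers, a variant violates no constraint at a vanishing loss. ii) We show that no online scheduler that respects expected capacities beats $\rho^*$, if the number of resource types is unrestricted. iii) We prove $0.641<\rho^*<0.719$. The optimal ratio thus exceeds $1-1/e$, the barrier for general online concave allocation.

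## I. Introduction

Ring-all-reduce (RAR) is a standard way to distribute the training of a learning model. A cluster that hosts many RAR jobs must decide, in every time-slot, how many workers each job gets and where they run. Yu et al. [1] formulated this task as the online utility maximization problem DDLJS. Their algorithm GADGET has competitive ratio $1/(3\Gamma+1)\le 1/4$, with probabilistic bounds on capacity violations [1, Theorem 10].

The theory of online concave allocation suggests a better target. Its algorithms attain $1-1/e\approx0.632$ on fractional problems, and that constant is tight in their setting [5]–[8]. This leads to our question: *What is the best competitive ratio for DDLJS, and can it exceed $1-1/e$?*

There are three difficulties. *First*, the usual analyses compare each online decision with the offline decision of the same slot, and this comparison stops at $1-1/e$. *Second*, an optimal online strategy might need exponential computation. *Lastly*, ring sizes are integers, and GADGET's analysis loses the factor $\Gamma$ in selecting them.

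We address these difficulties with an algorithm called LAPS (look-ahead pricing scheduler). Throughout, the horizon is known and utilities are nonnegative, nondecreasing and concave. Our results are as follows:

- We define a constant $\rho^*$ by a game with a single job. For each fixed $\varepsilon>0$, LAPS runs in polynomial time and has expected utility at least $\rho^*-\varepsilon$ times the optimum (Theorem 6). Expected server loads respect the capacities, their per-slot tails obey the bound of [1], and links are never overloaded.
- If each ring needs only a small share of a server, a variant is feasible with probability one, and its ratio tends to $\rho^*-\varepsilon$ as the share tends to zero.
- No online algorithm that respects expected server capacities has a ratio above $\rho^*$, even with unlimited computation and arbitrarily small shares (Theorem 8). The hard instances use many resource types.
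- We prove $0.641<\rho^*<0.719$ (Theorems 9 and 10). We do not obtain a closed form for $\rho^*$.

Section II reviews earlier work, and Section III gives background. Section IV states the model. Section V presents LAPS and the matching impossibility result. Section VI bounds $\rho^*$, and Section VII concludes.

## II. Related Work

GADGET [1] combines a greedy rule over time with the randomized virtual network embedding of Rost and Schmid [2]. A later RAR scheduler [3] treats makespan under contention, which is a different objective. We know of no earlier improvement of the ratio in [1]. Our relaxation describes the cluster by a packing polytope, as in polytope scheduling [4].

In online allocation, the ratio $1-1/e$ was obtained for small bids by Mehta et al. [5], for concave returns by Devanur and Jain [6], and for concave diminishing-returns objectives by Patton [7]. Kesselheim et al. [8] rederived the fractional guarantees by posterior matching. These results give $1-1/e$ for our relaxation, so they are the strongest baseline we know. Feng and Niazadeh [9] obtain $1-(1-1/K)^K$ for allocation in $K$ batches. That advantage vanishes as $K$ grows, whereas ours holds for every horizon.

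We borrow several ideas. Our single-job game generalizes the diagonal martingale inequality of [8]. Turning a martingale inequality into a pathwise inequality, and then into an algorithm, follows [10], [11]. Approaching an optimal ratio without a formula for it is the idea behind competitive-ratio approximation schemes [12]. We also use shifting [13], systematic sampling [14], and the Hoeffding analysis of [2].

## III. Posterior Matching: A Primer

**1) The Classical Comparison:** Consider a job with utility $\min(1,z)$, which the offline optimum serves in a random stage $\sigma$. Let $\mathcal F_n$ be the information available in stage $n$. Posterior matching gives the job the total service $Y=\sum_n\mathbb P(\sigma=n\mid\mathcal F_n)$. The inequality $\mathbb E\min(1,Y)\ge(1-1/e)\,\mathbb P(\sigma<\infty)$ then yields the classical ratio [8]. We use this only as motivation.

**2) What a Cluster Adds:** Server capacities do not change over time, and jobs stay until the horizon. Therefore the offline allocation of *any* stage, earlier or later, is feasible now once it is restricted to the jobs that have arrived. An online decision can be compared with a weighted combination of all these allocations. This is the source of our gain.

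**3) Tools:** Let $S$ be a sum of independent variables with ranges $[0,c_i]$, and let $\lambda>0$. Hoeffding's inequality states that
$$\mathbb P(S-\mathbb ES\ge\lambda)\le\exp\Big(-2\lambda^2\Big/\sum_ic_i^2\Big).$$
If all $c_i\le\eta$, $\mathbb ES\le1$ and $\lambda\le1$, then Bernstein's inequality bounds the same probability by $\exp(-\lambda^2/(3\eta))$. We often use that a nonnegative concave $f$ satisfies $f(\alpha z)\ge\alpha f(z)$ for $\alpha\in[0,1]$.

## IV. System Model and Problem Formulation

**1) Problem DDLJS [1]:** There are servers $\mathcal S$, resource types $\mathcal R$, and slots $1,\dots,T$. Job $i\in\mathcal I$ and its parameters are revealed in slot $a_i$. The scheduler gives it $y_{is}[t]\in\mathbb Z_+$ workers on server $s$ in slot $t$, with $y_{is}[t]=0$ for $t<a_i$. Each worker uses $l_i^r$ units of resource $r$. The job constraints are
$$\sum_sy_{is}[t]\le N_i,\qquad l_i^r\sum_{t,s}y_{is}[t]\le F_i^r,\tag{1}$$
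and the server constraints are
$$A^{s,r}[t]\triangleq\sum_il_i^ry_{is}[t]\le C_s^r.\tag{2}$$
The workers of a job must form a ring. A ring that spans several servers reserves bandwidth on paths of limited capacity. A ring inside one server is always topologically valid and uses no link.

The objective is $\sum_i\mu_i(\zeta_i\sum_{t,s}y_{is}[t])$, where $\zeta_i>0$ and $\mu_i$ is nonnegative, nondecreasing and concave. We normalize $\mu_i(0)=0$, since adding nonnegative constants only improves a ratio. Let OPT be the offline optimum under all constraints. The input is fixed independently of the scheduler's random choices.

**2) Overload Parameters:** With minima taken over the types $r$ with $l_i^r>0$, define the largest ring size and the budget of job $i$ by
$$\Gamma_i=\min\Big\{N_i,\ \Big\lfloor\min_r\tfrac{F_i^r}{l_i^r}\Big\rfloor,\ \sum_s\Big\lfloor\min_r\tfrac{C_s^r}{l_i^r}\Big\rfloor\Big\},\qquad B_i=\min\Big\{T\Gamma_i,\ \Big\lfloor\min_r\tfrac{F_i^r}{l_i^r}\Big\rfloor\Big\}.$$
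Polynomial time means polynomial in the length of the rational input, $T$ and $\max_i\Gamma_i$.

Server $s$ is *eligible* for job $i$ if one worker fits on it. Put $c_{is}^r=\Gamma_il_i^r/C_s^r$ for eligible pairs (with $0/0=0$), and $c_{is}^r=0$ otherwise. Let $\mathcal I[t]$ be the set of active jobs. For LAPS, these are the arrived jobs whose fractional allocation before slot $t$ is below $B_i$, which is a deterministic set. Define
$$\eta=\max_{i,s,r}c_{is}^r,\qquad V^r[t]=\max_s\sum_{i\in\mathcal I[t]}(c_{is}^r)^2,\qquad\beta^r[t]=1+\sqrt{2V^r[t]\ln|\mathcal S|}.$$

In each slot, GADGET exceeds a server capacity by more than the factor $1+\epsilon\sqrt{2\Delta^r\ln|\mathcal S|}$ with probability at most $|\mathcal S|^{-4}$ [1, Theorem 8]. Here, as in [2], $\epsilon$ bounds the share of a server that one worker uses. The quantity $\Delta^r$ is the largest value, over servers, of the sum of squared numbers of workers that valid mappings of the active jobs using type $r$ can put there. A valid mapping may put a whole ring on one eligible server [2, Definition 1]. Hence $V^r[t]\le\epsilon^2\Delta^r$, and our factor is at most GADGET's for the same active jobs and ring-size limits.

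**3) The Fluid Relaxation:** Let $f_i$ interpolate $\mu_i(\zeta_i\min(z,B_i))$ linearly between integers. By concavity,
$$f_i(z)=\sum_{b=1}^{B_i}w_{ib}\min(1,z/b)\quad\text{with }w_{ib}\ge0.\tag{3}$$
A *fluid instance* consists of such functions, release times, and a down-closed polytope $P\subset\mathbb R_+^{\mathcal I}$. At each time in $[0,T)$, the scheduler sees the restriction of $P$ to the released jobs and chooses a rate vector $x$ in it. Its value is $\sum_if_i(\int_0^Tx_i)$.

For DDLJS, job $i$ is released at time $a_i-1$. The polytope $P$ consists of the vectors with $x_i=\sum_sy_{is}\le\Gamma_i$, where $y\ge0$ is supported on eligible pairs and satisfies (2). Every feasible schedule is a fluid solution of the same value, so the fluid optimum is at least OPT.

## V. Solution Approach

### A. Basic Idea

We proceed in three steps: i) A kernel specifies how each online stage is compared with each offline stage, and a good kernel yields monotone prices for a single job. ii) Linear programs built from these prices solve the fluid problem on blocks of constantly many stages. iii) We round each job's *cumulative* allocation, which loses no expected utility.

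### B. A Single-Job Game

Let $L=(L_1,\dots,L_J)$ be positive rational stage lengths, and write $[J]=\{1,\dots,J\}$.

**Definition 1 (Kernel).** A kernel is a nonnegative matrix $(k_{nm})_{n,m\in[J]}$, extended by $k_{n\infty}=0$. Put $\ell_n=\sum_mk_{nm}L_m$. The kernel is *admissible* if $\sum_{n\ge j}\ell_n\le\sum_{n\ge j}L_n$ for every $j$.

**Definition 2 (Scenario and Value).** A scenario is a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$, an $\mathcal F_0$-measurable release stage $a\in[J]$, and a random variable $\sigma\in\{a,\dots,J,\infty\}$. The variable $\sigma$ need not be a stopping time. Put
$$X_n=\mathbf 1\{a\le n\}\,\mathbb E[k_{n\sigma}\mid\mathcal F_n],\qquad Y=\sum_nX_n.$$
The kernel *certifies* $\rho$ if every scenario satisfies
$$\mathbb E\min(1,Y)\ge\rho\,\mathbb P(\sigma<\infty).\tag{4}$$
Let $\rho(L)$ be the supremum of the values certified by admissible kernels, and define
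$$\rho^*=\inf_{J,L}\rho(L).$$

Scaling $L$ does not change $\rho(L)$. We first convert (4) into prices. Their monotonicity is what will make each scheduling step a linear program.

**Lemma 3 (Monotone Prices).** *Suppose $k$ certifies $\rho$, and fix $a\in[J]$. There are functions $Q_n(x_a,\dots,x_n)\in[0,1]$, for $a\le n\le J$, with the following properties. Each is nonincreasing in its last argument and vanishes when $x_a+\dots+x_n\ge1$. Moreover, for all $x\ge0$ and all $m\in\{a,\dots,J,\infty\}$,*
$$\min\Big(1,\sum_{n\ge a}x_n\Big)+\sum_{n\ge a}Q_n(x_a,\dots,x_n)(k_{nm}-x_n)\ge\rho\,\mathbf 1\{m<\infty\}.\tag{5}$$

*Proof.* Fix a history $x_a,\dots,x_{n-1}$ with prices $q_a,\dots,q_{n-1}$. Put
$$y=\sum_{j=a}^{n-1}x_j,\qquad h(m)=\sum_{j=a}^{n-1}q_j(k_{jm}-x_j)-\rho\,\mathbf 1\{m<\infty\}.$$
We maintain the invariant that every scenario with release stage $a$ satisfies
$$\mathbb E\Big[\min\Big(1,y+\sum_{j\ge n}X_j\Big)+h(\sigma)\Big]\ge0.$$
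For $n=a$, this is (4). For $n=J+1$ and constant $\sigma$, it is (5).

Let $\Omega$ be the class of scenarios with release stage $a$ and trivial $\mathcal F_n$. For $\omega\in\Omega$, define
$$\xi_\omega=\mathbb Ek_{n\sigma},\qquad\phi_\omega(x)=\mathbb E\Big[\min\Big(1,y+x+\sum_{j>n}X_j\Big)+h(\sigma)\Big].$$
The function $\phi_\omega$ is concave, nondecreasing and 1-Lipschitz. The invariant gives $\phi_\omega(\xi_\omega)\ge0$.

The next invariant does not involve $\mathcal F_0,\dots,\mathcal F_n$. For $x_n=x$ and $q_n=q$, it therefore says exactly that
$$\phi_\omega(x)+q(\xi_\omega-x)\ge0\quad\text{for all }\omega\in\Omega.\tag{6}$$
Choose
$$q=q(x)=\max\Big\{0,\ \sup_{\omega:\,\xi_\omega>x}\frac{-\phi_\omega(x)}{\xi_\omega-x}\Big\}.$$
Each quotient equals
$$\frac{\phi_\omega(\xi_\omega)-\phi_\omega(x)}{\xi_\omega-x}-\frac{\phi_\omega(\xi_\omega)}{\xi_\omega-x}.$$
It is thus at most 1, nonincreasing in $x$, and nonpositive when $y+x\ge1$. The index set of the supremum shrinks as $x$ grows. So $q(x)$ has the stated properties.

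Inequality (6) is immediate when $\xi_\omega\ge x$. Suppose $\xi_{\omega'}<x$, so that $\phi_{\omega'}(x)\ge0$. Take any $\omega$ with $\xi_\omega>x$. Mix $\omega$ and $\omega'$ with weights proportional to $x-\xi_{\omega'}$ and $\xi_\omega-x$, and reveal the choice only in $\mathcal F_{n+1}$ (never, if $n=J$). The mixture lies in $\Omega$ and has $\xi=x$. Hence
$$(x-\xi_{\omega'})\phi_\omega(x)+(\xi_\omega-x)\phi_{\omega'}(x)\ge0.$$
It follows that $q\le\phi_{\omega'}(x)/(x-\xi_{\omega'})$, which is (6) for $\omega'$. ∎

### C. Solving the Fluid Problem

An *$L$-instance* is a fluid instance whose horizon consists of stages of lengths $L$, with releases only at the starts of stages. Let $P_n$ be the restriction of $P$ to the jobs released by stage $n$.

**Lemma 4 (Fixed Stages).** *For each fixed $L$ and $0<\rho<\rho(L)$, there is a deterministic $\rho$-competitive algorithm for $L$-instances. It runs in polynomial time when $P$ is given by an explicit linear program.*

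*Proof.* Choose a rational $\rho'\in(\rho,\rho(L))$ and a rational admissible kernel that certifies it. Such a kernel exists, because decreasing all entries by a small relative amount preserves admissibility and loses at most that relative amount in (4). Choose $h$ with $1/h$ an integer and $\rho'/(1+Jh)\ge\rho$.

Restrict the prices of Lemma 3, for each release stage, to arguments in the grid $\{0,h,\dots,1\}$. Their required properties form a finite, feasible system of rational linear inequalities. Fix a rational solution. This table does not depend on the instance.

*The algorithm.* Each term of (3) starts as a *piece* $u$, with job $i(u)=i$, threshold $b(u)=b$, weight $w_u=w_{ib}$ and an empty history. In stage $n$, do the following.

1. For each released piece and $v\ge0$, let $\hat Q_u(v)$ be the table price for its history followed by $\min(1,h\lfloor v/h\rfloor)$. Put $\hat Q_u(v)=\hat Q_u(0)$ for $v<0$. Compute
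$$z^n\in\arg\max_{z\in\ell_nP_n}\ \sum_uw_u\int_0^{z_{i(u)}/b(u)}\hat Q_u(v)\,dv.$$
The objective is concave and piecewise linear, so this is a linear program. Put $v_{un}=z^n_{i(u)}/b(u)$.
2. From LP duality, obtain supergradients $\bar q_u$ of the integrals at $v_{un}$ such that $z^n$ also maximizes $\sum_uw_u\bar q_uz_{i(u)}/b(u)$ over $\ell_nP_n$.
3. Write $\bar q_u$ as a convex combination of the table prices at one or two grid points $\hat v\le v_{un}$, each with $v_{un}-\hat v\le h$ or $\hat v=1$. Split the weight of the piece in these proportions, and append the corresponding $\hat v$ to each history.
4. Execute the work $z^n$ at rate $z^n/\ell_n$ while the remaining time falls from $\sum_{j\ge n}\ell_j$ to $\sum_{j>n}\ell_j$. (There is nothing to do if $\ell_n=0$.)

By admissibility, Step 4 begins no earlier than stage $n$. Each term of (3) produces at most $2^J$ pieces, and $J$ is constant. So the running time is polynomial.

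*The analysis.* Consider the final pieces. Let $q_{un}$ be their table prices, with $q_{un}=0$ before release. We claim that, for each $m$ allowed in (5),
$$(1+Jh)\min\Big(1,\sum_nv_{un}\Big)+\sum_nq_{un}(k_{nm}-v_{un})\ge\rho'\,\mathbf 1\{m<\infty\}.\tag{7}$$
Start from (5) for the grid history. If $\sum_nv_{un}\le1$, replacing $\hat v_{un}$ by $v_{un}$ does not decrease the left side, since $q_{un}\le1$. Otherwise the minimum in (7) equals 1, and $q_{un}(v_{un}-\hat v_{un})\le h$ for each $n$. This proves (7).

Let $o^m\in L_mP_m$ be the work of an optimal solution in stage $m$, and put $o_{um}=o^m_{i(u)}/b(u)$. The vector $\sum_mk_{nm}o^m$, restricted to the jobs released by stage $n$, lies in $\ell_nP_n$. Splitting preserves weighted prices, so Step 2 gives
$$\sum_uw_uq_{un}\Big(\sum_mk_{nm}o_{um}-v_{un}\Big)\le0\quad\text{for every }n.\tag{8}$$
Average (7) over $m$ with probabilities $o_{um}/\max(1,\sum_jo_{uj})\le o_{um}$, putting the remaining probability on $m=\infty$. Sum over pieces with weights $w_u$, and apply (8). We obtain
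$$(1+Jh)\sum_uw_u\min\Big(1,\sum_nv_{un}\Big)\ge\rho'\sum_uw_u\min\Big(1,\sum_mo_{um}\Big).$$
By (3), the two sums are the online value and the optimal value. ∎

**Theorem 5 (Fluid Guarantee).** *For each fixed $\varepsilon>0$, there is a deterministic $(\rho^*-\varepsilon)$-competitive algorithm for fluid instances with known horizon $T$ and releases in $[0,T-1]$. It runs in polynomial time when $P$ is given by an explicit linear program.*

*Proof.* We may assume $\varepsilon<\rho^*$. Choose $\delta\le\varepsilon/4$ with $1/\delta$ an integer, and put $\theta=1-\delta$. Choose an integer $W$ with $\theta^W\le\delta^2$, and put $J=W/\delta$.

Let stage $n\ge0$ start when the remaining time is $T\theta^n$. Its length is $L_n=\delta T\theta^n$. Let $n_i$ be the first stage that starts at or after the release of job $i$. Then $n_i\le1+\delta^{-1}\ln T$.

For each offset $j\in\{0,\dots,J-1\}$, cut the stages into blocks just before every stage congruent to $j$ modulo $J$. Serve job $i$ only in the block that contains $n_i$, and treat it as released in stage $n_i$. Up to scaling, the blocks have at most $J$ different length vectors. Run Lemma 4 in each block with ratio $\rho^*-\delta$. The algorithm plays the average of the $J$ resulting schedules. This average is feasible by convexity, and its value is at least their average value. The total running time is polynomial.

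It remains to bound the optima of the blocks. We transform an optimal fluid solution in three steps.

i) Move the work of each stage to the next stage, and multiply it by $\theta$. This is feasible, and job $i$ is now served only from stage $n_i$ onward.

ii) For each $n$, consider the work done in stages $n+W,n+W+1,\dots$ on the jobs with $n_i=n$. It lies in $T\theta^{n+W}P\subseteq\delta L_nP$. Move it to stage $n$. Then multiply all work by $\theta\le1/(1+\delta)$ to restore feasibility.

iii) For a given offset, discard job $i$ if the stages $n_i,\dots,n_i+W-1$ do not lie in one block. This happens for at most a fraction $W/J=\delta$ of the offsets.

Thus the sum of the block optima, averaged over offsets, is at least $(1-\delta)^3$ times the fluid optimum. Finally, $(1-\delta)^3(\rho^*-\delta)\ge\rho^*-\varepsilon$. ∎

### D. From Fluid Rates to Rings

**Algorithm LAPS.**

1. Run the algorithm of Theorem 5, setting a job's rate to zero once its cumulative work reaches $B_i$. In slot $t$, let $x_i[t]=\sum_s\bar y_{is}[t]$ be its work during $[t-1,t)$, where $\bar y$ is the fractional placement. Put $z_{i,t}=\sum_{t'\le t}x_i[t']$.
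2. When job $i$ arrives, draw $U_i$ uniformly from $[0,1)$.
3. In slot $t$, give job $i$ a ring of $\lfloor z_{i,t}+U_i\rfloor-\lfloor z_{i,t-1}+U_i\rfloor$ workers. If the ring is nonempty, put all of it on server $s$ with probability $\bar y_{is}[t]/x_i[t]$.

All random draws are independent. No job is released strictly inside $[t-1,t)$, so Step 1 can be computed at the start of slot $t$. We now obtain our main result.

**Theorem 6 (Competitive Ratio of LAPS).** *Consider DDLJS with a known horizon and nonnegative, nondecreasing, concave utilities. Fix $\varepsilon\in(0,\rho^*)$.*

*(a) LAPS runs in polynomial time and has expected utility at least $(\rho^*-\varepsilon)\,\mathrm{OPT}$. It always satisfies the arrival, job, ring and link constraints. For all $s,r,t$,*
$$\mathbb EA^{s,r}[t]\le C_s^r,\qquad\mathbb P\big(A^{s,r}[t]>\beta^r[t]\,C_s^r\big)\le|\mathcal S|^{-4}.$$

*(b) A variant always has $A^{s,r}[t]\le\beta^r[t]\,C_s^r$ for all $s,r,t$. Its ratio is at least $(1-e^2|\mathcal R||\mathcal S|^{-4})(\rho^*-\varepsilon)$.*

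*(c) Suppose $\eta\le\delta^2/(3\ln(|\mathcal R|/\delta))$ for a given $\delta\in(0,1/3)$. Then a variant always satisfies every constraint of DDLJS. Its ratio is at least $(1-3\delta)(\rho^*-\varepsilon)$.*

*Proof.* (a) The truncation in Step 1 does not change the fluid value. The ring size in slot $t$ has mean $x_i[t]$ and is at most $\lceil x_i[t]\rceil\le\Gamma_i$. The total service of job $i$ is $Z_i=\lfloor z_{i,T}+U_i\rfloor\le B_i$. This is an unbiased rounding of $z_{i,T}$ to an adjacent integer, so $\mathbb Ef_i(Z_i)=f_i(z_{i,T})$. Theorem 5 now gives the ratio.

No link is used. The normalized load $A^{s,r}[t]/C_s^r$ is a sum over active jobs of independent variables with ranges $[0,c_{is}^r]$, and its mean is at most 1. Hoeffding's inequality gives the tail bound.

For the variants, suppose some rings are cancelled without changing any later decision. Suppose also that, given all random draws of job $i$, each of its rings is cancelled with probability at most $p$. The surviving service $Z_i'$ satisfies $f_i(Z_i')\ge(Z_i'/Z_i)f_i(Z_i)$ whenever $Z_i>0$. Hence at least a fraction $1-p$ of the expected utility remains.

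(b) In each slot, cancel all rings on any server where some load would exceed $\beta^r[t]C_s^r$. The ratio claim is trivial for one server, so assume $|\mathcal S|\ge2$. Consider a ring of job $i$ on server $s$. Write $c=c_{is}^r$, $V=V^r[t]$ and $\lambda=\beta^r[t]-1\ge c$.

An overload of type $r$ requires the normalized load of the other jobs to exceed $1+\lambda-c$. This is impossible if $V=c^2$. Otherwise its probability is at most
$$\exp\Big(-\frac{2(\lambda-c)^2}{V-c^2}\Big)\le\exp\Big(2-\frac{2\lambda^2}{V}\Big)=e^2|\mathcal S|^{-4}.$$
Here we used $(\lambda-c)^2/(V-c^2)+1\ge\lambda^2/V$, which follows from Cauchy–Schwarz. A union bound over $r$ finishes this part.

(c) Multiply the fluid solution by $1-2\delta$ before rounding, and cancel all rings on any server that would violate (2). Since $\eta\le\delta$, a given ring is cancelled only if the other jobs have normalized load above $1-\delta$ in some type. By Bernstein's inequality, this has probability at most $|\mathcal R|\exp(-\delta^2/(3\eta))\le\delta$. Finally, $(1-2\delta)(1-\delta)\ge1-3\delta$. ∎

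By Theorem 9 below, part (a) replaces the ratio $1/(3\Gamma+1)$ of [1] by $0.641$. The two guarantees differ in three other respects:

- LAPS uses the value of $T$, whereas GADGET does not.
- Our utility bound holds in expectation, whereas GADGET repeats its rounding within each slot.
- Over the whole horizon, (a) bounds the overload probability of a constraint by $T|\mathcal S|^{-4}$, which matches the bound $1-(1-|\mathcal S|^{-4})^T$ of [1] only to first order. Part (b) makes this probability zero. For the 50-server, one-resource cluster simulated in [1], its relative loss is below $2\cdot10^{-6}$.

If a ring is larger than a server, then $\beta^r[t]$ is large, as is the factor in [1]. For such rings, Theorem 5 also gives a fully feasible schedule, with an additive loss and no bound on the running time.

**Proposition 7 (Rings Across Servers).** *Suppose, in addition, that the network does not change over time. For $\delta\in(0,1/2]$, there is an online algorithm, not necessarily efficient, that satisfies every constraint of DDLJS and has expected utility at least*
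$$(1-\delta)(\rho^*-\varepsilon)\,\mathrm{OPT}-\sum_if_i(\Gamma_i/\delta^2).$$

*Proof.* Let $P$ be the convex hull of the ring-size vectors of feasible one-slot allocations with sizes at most $\Gamma_i$. Removing a job preserves feasibility, so $P$ is down-closed. Apply Theorem 5, truncated at the budgets as before. In each slot, independently sample a feasible allocation whose mean ring-size vector is $x[t]$. Omit any ring that would overrun its job's budget.

Fix a job with fluid service $z\le B_i$, sampled service $Z$ and realized service $Z'$. Then $\operatorname{Var}Z\le\Gamma_iz$ and $Z'\ge\min(Z,B_i-\Gamma_i)$. Hence
$$\mathbb E\min(Z',z)\ge z-\tfrac12\sqrt{\Gamma_iz}-\Gamma_i.$$
If $z\ge\Gamma_i/\delta^2$, the right side is at least $(1-\delta)z$, so $\mathbb Ef_i(Z')\ge(1-\delta)f_i(z)$. Otherwise $f_i(z)\le f_i(\Gamma_i/\delta^2)$. ∎

### E. A Matching Impossibility Result

**Theorem 8 (Optimality).** *Let $\beta\ge1$, and let the number of resource types be unrestricted. No randomized online algorithm for DDLJS with $\mathbb EA^{s,r}[t]\le\beta C_s^r$ for all $s,r,t$ has a competitive ratio above $\beta\rho^*$. This holds with a known horizon and unlimited computation. For each target ratio above $\beta\rho^*$, the hard instances have a fixed set $\mathcal R$ and arbitrarily small $\eta$ and $\beta^r[t]-1$.*

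*Proof.* Fix $\rho>\rho^*$ and an integer vector $L$ with $\rho(L)<\rho$. Put $T=\sum_nL_n$.

*Step 1: One scenario defeats all kernels.* The admissible kernels form a compact convex set. For each scenario, $\mathbb E\min(1,Y)-\rho\,\mathbb P(\sigma<\infty)$ is continuous and concave in $k$. Every admissible kernel makes one of these functions negative. By compactness, finitely many scenarios suffice. The minimax theorem then gives a mixture of them and a number $\Delta>0$ such that
$$\mathbb E\min(1,Y)\le\rho\,\mathbb P(\sigma<\infty)-\Delta\quad\text{for every admissible }k.\tag{9}$$
With the mixing index placed in $\mathcal F_0$, the mixture is itself a scenario. Let $\mathcal F_{J+1}$ contain all its events.

*Step 2: A family of fluid instances.* Take a complete $D$-ary tree of depth $J+1$, where $D>2T/\Delta$. Label it at random as follows. The root receives a random atom of $\mathcal F_0$. Given its parent's label, each node of depth $n$ independently receives an atom of $\mathcal F_n$, drawn from the conditional distribution.

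Create one job $e$ for each labelling, with utility $w_e\min(1,z)$, where $w_e$ is the probability of that labelling. The root label determines the release stage $a(e)$. The label of a leaf $v$ determines a value $\sigma_e(v)$.

Let $\Pi_n$ set to zero the coordinates with $a(e)>n$. Let $v\wedge v'$ be the depth of the lowest common ancestor of two leaves. Put $g_e^{v,m}=\mathbf 1\{\sigma_e(v)=m\}/L_m$. For a leaf $v^*$, let $P(v^*)$ be the down-closure of the convex hull of the constant vector $\mathbf 1/D$ and all vectors $\Pi_{v\wedge v^*}\,g^{v,m}$ with $m\in[J]$. By construction,
$$\Pi_nP(v)=\Pi_nP(v')\quad\text{whenever }v\wedge v'\ge n.\tag{10}$$
Playing $g^{v^*,m}$ throughout each stage $m$ has value $\mathbb P(\sigma<\infty)$.

*Step 3: Online play yields a kernel.* Choose $v^*$ uniformly. Consider any work vectors $z^j\in L_j\Pi_jP(v^*)$ such that $z^j$ depends only on the depth-$j$ ancestor of $v^*$. We can write
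$$z^j\le\frac{L_j}{D}\mathbf 1+\sum_{v,m}\lambda^j_{v,m}\,\Pi_{\min(j,\,v\wedge v^*)}\,g^{v,m},\qquad\lambda^j\ge0,\quad\sum_{v,m}\lambda^j_{v,m}\le L_j,$$
where $\lambda^j$ depends only on that ancestor. Given the ancestor, each fixed $v$ has $v\wedge v^*>j$ with probability at most $1/D$. Such terms and the constant vectors together contribute at most $2T/D$ to the expected value.

For the remaining terms, fix $v^*$ and put
$$k_{nm}=\frac1{L_m}\sum_{j\ge n}\ \sum_{v:\,v\wedge v^*=n}\lambda^j_{v,m}.$$
This kernel is admissible, because its rows $n\ge j_0$ use only coefficients $\lambda^j$ with $j\ge j_0$. Terms with $v\wedge v^*=0$ vanish.

Draw $e$ with probability $w_e$, and condition on its labels along the path to $v^*$. These labels form a sample of the scenario. If $v\wedge v^*=n$, the label of $v$ has conditional law $\mathbb P(\,\cdot\mid\mathcal F_n)$. So the conditional mean of the service that $e$ gets from the remaining terms is exactly $Y$. Jensen's inequality and (9) give
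$$\mathbb E_{v^*}\sum_ew_e\min\Big(1,\sum_jz_e^j\Big)\le\rho\,\mathbb P(\sigma<\infty)-\Delta+\frac{2T}D<\rho\,\mathbb P(\sigma<\infty).\tag{11}$$

*Step 4: Realization in DDLJS.* Each $P(v)$ is a full-dimensional, down-closed, rational polytope. Hence $P(v)=\{x\ge0:\langle c,x\rangle\le1\ \forall c\in\mathcal C_v\}$ for a finite set $\mathcal C_v$ of nonnegative rational vectors. Create a resource type $(v,c)$ for every leaf $v$ and every $c\in\mathcal C_v$, and set
$$l_e^{(v,c)}=c_e\,\mathbf 1\{v\wedge v^*\ge a(e)\}.$$
The demands of job $e$ depend only on the depth-$a(e)$ ancestor of $v^*$. By (10), all inequalities $\sum_el_e^{(v,c)}x_e\le1$ are valid for $P(v^*)$. Those with $v=v^*$ define it.

Put $\Lambda=\prod_mL_m$, and let $M$ be a large integer. Give every server capacity $M\Lambda$ in every type. Replace job $e$ by $M|\mathcal S|$ copies, each with $N_i=\Lambda$, $\zeta_i=1$, utility $w_e\min(1,z/\Lambda)$ and nonbinding budgets. An offline schedule puts $M$ copies on each server and gives each $\Lambda g_e^{v^*,m}$ workers during stage $m$. It is integral and feasible, so $\mathrm{OPT}\ge M|\mathcal S|\,\mathbb P(\sigma<\infty)$.

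Given an online algorithm, let $z_e^j$ be the expected service of all copies of $e$ in stage $j$, divided by $\beta M|\mathcal S|\Lambda$. These vectors meet the conditions of Step 3. By concavity, the algorithm's expected utility is at most $\beta M|\mathcal S|\sum_ew_e\min(1,\sum_jz_e^j)$. By (11), it is below $\beta\rho\,\mathrm{OPT}$ for some $v^*$. Finally, $\mathcal R$ does not depend on $M$, while $\eta$ and $V^r[t]$ are $O(1/M)$. ∎

## VI. Bounds on the Optimal Ratio

We first exhibit a kernel that beats $1-1/e$. It puts a small constant weight on all future offline decisions and a larger weight on the recent past.

**Theorem 9 (Lower Bound).** $\rho^*>0.641$.

*Proof.* **1) The Kernel:** Put $K=1.24$ and $c=K/16$. The function
$$d(\xi)=-\xi^2-2\ln(1-\xi^2/2),\qquad\xi\in[0,1],$$
increases from 0 to $\bar d=\ln4-1$. Its inverse $\xi(d)$ is absolutely continuous, with $\xi'=(2-\xi^2)/(2\xi^3)$. For $0<d\le\bar d$, put $\psi=4/\xi^2-3$ and $\kappa=c\xi\psi^2$. Define
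$$g(d)=\begin{cases}c,&d\le0,\\c+\kappa(d),&0<d\le\bar d,\\0,&d>\bar d.\end{cases}$$
Changing variables to $\xi$ gives
$$\int_{\mathbb R}g(s)e^s\,ds=K\Big(\frac1{4e}+\int_0^1F(\xi^2)\,d\xi\Big),\qquad F(z)=\frac{(1-3z/4)^2e^{-z}}{(1-z/2)^3}.$$
With $z=\xi^2$, we have $e^{d(\xi)}=e^{-z}/(1-z/2)^2$, and therefore
$$F(z)=e^{-z}-\frac{z^2}{16}\Big(3-\frac z{2-z}\Big)e^{d(\xi)}.$$
On $[0,1]$, the bracket is at least 2 and at least $3-(z+z^2)/2$. Also $e^{d(\xi)}\ge1+d(\xi)\ge1+z^2/4$. The product of the bracket and $e^{d(\xi)}$ is thus at least $3-z/2$. Using $\int_0^1e^{-\xi^2}d\xi<0.74683$, we get
$$\int_{\mathbb R}g(s)e^s\,ds\le1.24\Big(0.09198+0.74683-\frac{37}{1120}\Big)<1.\tag{12}$$

Given $L$, scale its total length to 1, and use the logarithmic time $\tau=-\ln(1-t)$. Stage $n$ becomes an interval $I_n$ with $\int_{I_n}e^{-\tau}d\tau=L_n$. Set
$$k_{nm}=\frac1{L_m}\int_{I_n}\int_{I_m}g(\tau-\varsigma)e^{-\varsigma}\,d\varsigma\,d\tau.$$
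By (12), $\ell_n\le L_n$ for every $n$, so $k$ is admissible.

**2) Reduction to a Pathwise Bound:** Fix a scenario. By conditioning, we may take $a$ to be constant. All times below start at the left endpoint $\tau_0$ of $I_a$.

If $\sigma<\infty$, use fresh randomness to draw $\varsigma\in I_\sigma$ with density $e^{-\varsigma}/L_\sigma$, and put $G(\tau)=g(\tau-\varsigma)$. If $\sigma=\infty$, put $G=0$. For $\tau\in I_n$, let
$$x(\tau)=\mathbb E[G(\tau)\mid\mathcal F_n],\qquad y(\tau)=\int_{\tau_0}^\tau x.$$
Then $y(\infty)=Y$. Let $Q(\tau)\in[0,1]$ be any measurable function of $x(\tau)$ and $y(\tau)$ that vanishes when $y\ge1$. Since $Q$ is adapted, $\mathbb E\int Q(G-x)\,d\tau=0$. Hence
$$\mathbb E\min(1,Y)=\mathbb E\int_{\{y<1\}}\big[(1-Q)x+QG\big]\,d\tau.\tag{13}$$
The integrand is nonnegative. It suffices to choose $Q$ so that the integral is at least a constant $\rho_0>0.641$ whenever $\sigma<\infty$.

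**3) The Price and the Potential:** For $y\in[0,1]$, define $q=q(y)\in[0,1)$ by
$$1-y=\frac K3\big(2q-\ln(1-q)\big).$$
Put $u=1-q$ and
$$Z(y,\xi)=K\big(\xi q-\xi^3q^2/3\big).$$
Since $q'(y)=-u/(K(1-2q/3))$, we have
$$-\partial_yZ=u\xi\,\frac{1-2\xi^2q/3}{1-2q/3}\ge u\xi,\quad\text{with equality at }\xi=1.\tag{14}$$
Also $Z(1,\xi)=Z(y,0)=0$.

Let $\rho_0=Z(0,1)$. Because $2(0.664)-\ln(0.336)<2.4187<3/K$, we have $q(0)>0.664$. Therefore
$$\rho_0>1.24\,(0.664-0.664^2/3)>0.6411.$$

While $y<1$, set $\lambda=\min(u,c/x)\in(0,1)$ and $Q=q/(1-\lambda)\le1$. Checking the two cases of the minimum gives
$$H\triangleq(1-Q)x+Qc=\max(c,ux)=cu/\lambda.$$

Suppose $\sigma<\infty$. Let $\xi=0$ up to time $\varsigma$, and $\xi=\xi(\tau-\varsigma)$ afterwards. Consider
$$\Psi(\tau)=\rho_0-Z(y,1)+Z(y,\xi)$$
up to the first time at which $y=1$ or $\xi=1$. This absolutely continuous function starts at 0 and ends at $\rho_0$. We show that $\Psi'$ is at most the integrand of (13) almost everywhere.

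Before $\varsigma$, the integrand is $H$, and $\Psi'=ux\le H$. After $\varsigma$, the integrand is $H+Q\kappa$, and (14) gives $\Psi'\le(1-\xi)H+\xi'\,\partial_\xi Z$. It remains to observe that
$$\begin{aligned}
\xi H+Q\kappa&=c\xi\Big(\frac u\lambda+\frac{\psi^2q}{1-\lambda}\Big)\\
&\overset{(a)}{\ge}c\xi\big(\sqrt u+\psi\sqrt q\big)^2=c\xi\big(1+2\psi\sqrt{qu}+(\psi^2-1)q\big)\\
&\overset{(b)}{\ge}c\xi\,(\psi+1)\,q\,(\psi+3-4q)\\
&=\frac{2-\xi^2}{2\xi^3}\,Kq(1-\xi^2q)=\xi'\,\partial_\xi Z.
\end{aligned}$$
Here (a) is Cauchy–Schwarz, and (b) uses $1\ge2\sqrt{qu}\ge4qu$. So $k$ certifies $\rho_0$, for every $L$. ∎

**Theorem 10 (Upper Bound).** $\rho^*\le\frac13+\frac2{3\sqrt3}<0.719$.

*Proof.* Take $J\ge2$, a rational $\theta\in(1/\sqrt3,1)$, and $L_n=\theta^n$. Let $a$ be uniform on $[J]$. Let $G\in\{0,\dots,J\}$ be independent of $a$, with $\mathbb P(G\ge j)=\theta^j$. Put $\sigma=a+G$ if this is at most $J$, and $\sigma=\infty$ otherwise. Let $\mathcal F_n$ be generated by $a$ and $\min(a+G,n)$.

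With $\mathcal E=\{G\le1\}$, every admissible kernel satisfies $\mathbb E\min(1,Y)\le\theta^2+\mathbb E[Y\mathbf 1_{\mathcal E}]$. The coefficient of $k_{nm}$ in the last expectation is
$$\mathbb E\big[\mathbf 1\{a\le n,\ \sigma=m\}\,\mathbb P(\mathcal E\mid\mathcal F_n)\big].$$

- *Case 1) $m<n$:* The coefficient is $\mathbb P(\sigma=m,\ G\le1)\le(1-\theta^2)/J$.
- *Case 2) $m\ge n$:* Only $a=n$ and $a=n-1$ contribute, with $\mathbb P(\mathcal E\mid\mathcal F_n)$ equal to $1-\theta^2$ and $1-\theta$, respectively. The coefficient is at most $\theta^{m-n}(1-\theta)^2(1+2\theta)/J$.

Since $\theta^2\ge1/3$, both bounds are at most $\theta^{m-n}\,\theta(1-\theta^2)/J$. Hence
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le\frac{\theta(1-\theta^2)}J\sum_n\theta^{-n}\ell_n\le\theta(1-\theta^2).$$
The last step uses admissibility and summation by parts, as $\theta^{-n}$ is increasing. Finally, $\mathbb P(\sigma=\infty)\le1/(J(1-\theta))$. Letting $J\to\infty$ and then $\theta\downarrow1/\sqrt3$ proves the claim. ∎

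## VII. Conclusion

We characterized the optimal competitive ratio of DDLJS with a known horizon, an unrestricted number of resource types, and server capacities that hold in expectation. LAPS approaches this ratio in polynomial time while obeying GADGET's per-slot overload bound. The ratio lies between $0.641$ and $0.719$, so it is independent of ring sizes and exceeds $1-1/e$.

LAPS is a theoretical algorithm: we prove that its price tables exist but do not compute them, and their size grows rapidly as $\varepsilon$ shrinks. The numerical value of $\rho^*$ remains open, as does the optimal ratio for few resource types. We also leave open the best polynomial-time guarantee under hard capacities when rings must span servers.

## References

[1] M. Yu, Y. Tian, B. Ji, C. Wu, H. Rajan, and J. Liu, "GADGET: Online resource optimization for scheduling ring-all-reduce learning jobs," *IEEE INFOCOM*, 2022. arXiv:2202.01158.

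[2] M. Rost and S. Schmid, "Virtual network embedding approximations: Leveraging randomized rounding," *IFIP Networking*, 2018. arXiv:1803.03622.

[3] M. Yu, B. Ji, H. Rajan, and J. Liu, "On scheduling ring-all-reduce learning jobs in multi-tenant GPU clusters with communication contention," *ACM MobiHoc*, 2022.

[4] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, 2018.

[5] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, 2007.

[6] N. R. Devanur and K. Jain, "Online matching with concave returns," *ACM STOC*, 2012.

[7] K. Patton, "Online allocation with concave, diminishing-returns objectives," *ACM-SIAM SODA*, 2026. arXiv:2510.11266.

[8] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, "Online algorithms via minimax and posterior matching," arXiv:2608.01616, 2026.

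[9] Y. Feng and R. Niazadeh, "Batching and optimal multi-stage bipartite allocations," *ITCS*, 2021.

[10] M. Beiglböck and M. Nutz, "Martingale inequalities and deterministic counterparts," arXiv:1401.4698, 2014.

[11] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *COLT*, 2018.

[12] E. Günther, O. Maurer, N. Megow, and A. Wiese, "A new approach to online scheduling: Approximating the optimal competitive ratio," *ACM-SIAM SODA*, 2013.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[14] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.
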